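\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calN}{\mathcal N}
\newcommand{\calE}{\mathcal E}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Flow Samplers and the Complexity of\\
Distributionally Robust Softmax Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study penalized Wasserstein and Sinkhorn distributionally robust
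optimization for $K$-class linear softmax regression, with squared Euclidean
transport cost and fixed labels. The inner problem is not concave, and its
log-Sobolev constant can be arbitrarily small. For penalty parameter $\tau$ and
entropic parameter $\epsilon<\tau$, we show that a reweighted gradient flow
samples the worst-case distribution, to any fixed total variation error, with
$O(K^{5/2+\log(\tau/\epsilon)})$ trajectories, whatever the dimension and the
weights. With a local algebraic step added, the flow solves the Wasserstein
problem globally to accuracy $1/K$ in time $K^{O(\log\log K)}$, up to factors
polynomial in the size and magnitude of the data. Under the randomized
Exponential Time Hypothesis (ETH), the exponent $\log\log K$ is optimal up to a
constant. Additive error $\eta\log K$ is attainable in polynomial time for each
fixed $\eta>0$. Under randomized Gap-ETH, error $o(\log K)$ is not, and the
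exponent for the Sinkhorn problem must grow at least like
$\log\log(\tau/\epsilon)$. The lower bounds hold for the inner problem and for
training over a constrained parameter set. Under the same hypotheses they rule
out polynomial-time mode finding for Gaussian kernel density estimates, which
answers a question of Luo, Musco and Widdershoven.
\end{abstract}

\section{Introduction}

In distributionally robust optimization (DRO), a model is trained against an
adversary who may move the data distribution at a price
\citep{esfahani2018,sinha2018}. When the price is an entropy-regularized
transport cost $W_\epsilon^2$ \citep{wang2021}, the problem reads
\begin{equation}\label{eq:dro}
\min_{\theta\in\Theta}\ \max_{\rho}\
\Big\{\int \ell(\theta;\cdot)\,d\rho-\tfrac1{2\tau}W^2_\epsilon(\rho,\widehat\rho_N)\Big\},
\end{equation}
where $\widehat\rho_N$ is the empirical distribution. The case $\epsilon>0$ is
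Sinkhorn DRO, and the case $\epsilon=0$ is Wasserstein DRO.

\citet{xu2025} treat the inner maximization as a sampling problem and solve it
by gradient flows. Their aim is to handle losses for which that problem is not
concave. Their complexity bound, like that of \citet{wang2025}, is polynomial
in the inverse of a log-Sobolev (LSI) constant, and they suggest that flows
which also reweight particles might remove this dependence. Two questions
follow. Can a gradient flow sampler solve a multimodal, high-dimensional DRO
problem globally? And does entropic regularization change the complexity of the
problem, or only the way it is analyzed?

We answer both for multiclass logistic regression. This is one of the
benchmarks of \citet[Appendix D.2]{xu2025}, and it is the last layer of most
neural classifiers. Already for three classes with weights of size $B$, the
worst-case distribution can have two modes separated by a region of relative
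density $\exp(-\Omega(\tau^2B^2/\epsilon))$. Bounds based on the LSI are then
exponential in the weights, while a grid search over the span of the weights is
exponential in the number $K$ of classes.

\paragraph*{Contributions.}
All results concern the linear softmax model with squared Euclidean cost and
fixed labels. Factors polynomial in the size and magnitude of the data are
omitted here.
\begin{enumerate}
\item \emph{Sampling without a functional inequality.} For $0<\epsilon<\tau$,
gradient ascent from an explicit random start has a law that dominates the
worst-case distribution pointwise, up to the factor
$K^{5/2+\log(\tau/\epsilon)}$ (Theorem~\ref{thm:dom}). Reweighting turns it
into a sampler, and hence into a global solver for Sinkhorn DRO.

\item \emph{The complexity of the Wasserstein problem.} At accuracy $1/K$, the
problem with $\epsilon=0$ is solvable in time $K^{O(\log\log K)}$
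(Theorems~\ref{thm:inner} and~\ref{thm:train}). Under randomized ETH it
requires time $K^{\Omega(\log\log K)}$ (Theorem~\ref{thm:lower}). The lower
bound holds for the inner problem, and for training when $\Theta$ is a line
segment.

\item \emph{The limit of polynomial time.} For each fixed $\eta>0$, additive
error $\eta\log K$ is attainable in polynomial time. Under randomized Gap-ETH,
error $o(\log K)$ is not. Under the same hypothesis, the Sinkhorn problem is
polynomial for each fixed $\tau/\epsilon$, but the degree of the polynomial
must tend to infinity with $\tau/\epsilon$. So entropic regularization does
change the complexity.
\end{enumerate}

The inner problem is equivalent to finding the mode of a mixture of $K$
Gaussians with identity covariance. For that problem, the best published bound
known to us is $K^{O(\log K)}$ at constant accuracy
\citep{shenmaier2019,lee2021,luo2023}. \citet{luo2023} ask for either a
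polynomial algorithm or a hardness result. We lower the exponent from $\log K$
to $\log\log K$ and give the hardness result.

\section{Preliminaries}

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $K\ge3$.

\subsection{Entropy-regularized Wasserstein DRO with the Softmax Loss}

The data are pairs $(x_i,c_i)\in\R^d\times\{1,\dots,K\}$ for $i\le N$. The
parameter $\theta=(B_j,\beta_j)_{j\le K}$ consists of weights and biases, and
\[
\ell(\theta;y,c)=\log\sum_{j=1}^K\exp\big(\ip{B_j-B_c}{y}+\beta_j-\beta_c\big).
\]
Moving a feature vector from $x$ to $y$ costs $|x-y|^2$. Put
\[
\lambda=\frac{\epsilon}{2\tau},\qquad \kappa=\frac\tau\epsilon=\frac1{2\lambda}.
\]
Up to a constant independent of $\theta$, the objective in \eqref{eq:dro} is
\begin{align*}
\Phi_\epsilon(\theta)&=\frac1N\sum_i\lambda\log
\E_{y\sim\calN(x_i,\frac\epsilon2I)}\,e^{\ell(\theta;y,c_i)/\lambda}
&&(\epsilon>0),\\
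\Phi_0(\theta)&=\frac1N\sum_i\max_y
\Big\{\ell(\theta;y,c_i)-\frac{|y-x_i|^2}{2\tau}\Big\};
\end{align*}
see \citet{sinha2018,wang2021,xu2025}. Both functions are convex in $\theta$.

Fix $\theta$ and one data point $(x,c)$, and write $y=x+\sqrt\tau z$. The loss
becomes the convex function $f(z)=\log\sum_je^{a_j+\ip{b_j}{z}}$, where
$b_j=\sqrt\tau(B_j-B_c)$ and $a_j=\ip{B_j-B_c}{x}+\beta_j-\beta_c$. The inner
objective is
\begin{equation}\label{eq:F}
F(z)=f(z)-\tfrac12|z|^2=\log\sum_{j=1}^Kw_je^{-|z-b_j|^2/2},
\qquad w_j=e^{a_j+|b_j|^2/2}.
\end{equation}
The conditional worst-case distribution is $\pi_\lambda\propto e^{F/\lambda}$.
Conversely, every mixture of the form \eqref{eq:F} arises in this way, after a
translation and a rescaling of the weights that make $b_1=0$ and $w_1=1$. When
all $w_j$ are equal, $e^F$ is a Gaussian kernel density estimate.

Let $F^*=\max F$, and let $z^*$ be any global maximizer. Evaluating $F$ at
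$b_j$, and using the convexity of $f$ at $z^*=\nabla f(z^*)$, gives
\begin{equation}\label{eq:basic}
\log w_j\le F^*,\qquad F(z)\ge F^*-\tfrac12|z-z^*|^2 .
\end{equation}
We work with the unnormalized density
\[
u_\lambda(z)=(2\pi\lambda)^{-d/2}e^{(F(z)-F^*)/\lambda}.
\]
By \eqref{eq:basic}, $u_\lambda$ is at least the density of
$\calN(z^*,\lambda I)$. Hence $\int u_\lambda\ge1$ and
$\pi_\lambda\le u_\lambda$. The data point contributes $F^*$ to $N\Phi_0$ and
$F^*+\lambda\log\int u_\lambda$ to $N\Phi_\epsilon$.

\subsection{Model of Computation and Hardness Hypotheses}

The set $\Theta$ is closed and convex, lies in the ball of radius $R$ about the
origin, and admits a polynomial-time Euclidean projection. Inputs are rational.
The \emph{size} $\Sigma$ of an instance is its bit length plus
$R+\tau+\epsilon+\max_i|x_i|$. In particular $\Sigma\ge K,d,N$. A
$\delta$-minimizer is a point of $\Theta$ whose objective value is within
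$\delta$ of the minimum.

Algorithms are randomized and succeed with probability at least $2/3$. We
describe them over the reals. Their maps have Lipschitz constants at most
exponential in the input length and are composed polynomially many times, so
polynomially many bits of precision suffice. A sample is understood to be
output to a prescribed number of bits.

The lower bounds use the following hypotheses. Call a 3-CNF formula
\emph{$D_0$-sparse} if each of its $n$ variables occurs in at least one and at
most $D_0$ clauses.

\begin{assumption}[Randomized ETH]\label{as:eth}
There are $c_0>0$ and $D_0$ such that no randomized algorithm decides
satisfiability of $D_0$-sparse formulas in time $O(2^{c_0n})$.
\end{assumption}

\begin{assumption}[Randomized Gap-ETH]\label{as:gap}
There are $c_0,\gamma>0$ and $D_0$ such that no randomized algorithm running in
time $O(2^{c_0n})$ distinguishes satisfiable $D_0$-sparse formulas from those
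in which every assignment violates at least a $\gamma$ fraction of the clauses.
\end{assumption}

These are the usual bounded-occurrence forms of the hypotheses of
\citet{ipz2001} and of \citet{dinur2016} and \citet{manurangsi2017}.

\section{A Gradient Flow Sampler for the Worst-case Distribution}

At temperature $\lambda=1/2$ the worst-case distribution is explicit. Squaring
the sum in \eqref{eq:F} gives
\begin{equation}\label{eq:start}
u_{1/2}=\sum_{i,j}w_iw_j\,e^{-2F^*-|b_i-b_j|^2/4}\;
\calN\big(\tfrac12(b_i+b_j),\tfrac12I\big).
\end{equation}
So $\pi_{1/2}$ is a mixture of $K^2$ Gaussians that can be sampled without
knowing $F^*$. By \eqref{eq:basic}, $\int u_{1/2}\le K^2$.

To reach a lower temperature we apply the gradient step
\[
S(z)=z+\alpha\nabla F(z)=(1-\alpha)z+\alpha\nabla f(z),\qquad 0<\alpha<1.
\]
This map is the gradient of a smooth strongly convex function, so it is a
diffeomorphism of $\R^d$.

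\begin{algorithm}[h]
\caption{Weighted gradient flow trajectory}\label{alg:flow}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $F$ and $\kappa>1$. Set $\lambda=1/(2\kappa)$,
$T=\lceil\log^2\kappa\rceil$ and $\alpha=1-\kappa^{-1/(2T)}$.
\STATE Sample $z_0\sim\pi_{1/2}$ using \eqref{eq:start}.
\STATE Set $z_{t+1}=S(z_t)$ for $t=0,\dots,T-1$.
\STATE \textbf{return} $z_T$ and the weight
$W=e^{F(z_T)/\lambda-2F(z_0)}\prod_{t<T}\det\nabla S(z_t)$.
\end{algorithmic}
\end{algorithm}

Let $\rho$ be the density of $z_T$. By change of variables, $W$ is a constant
multiple of $\pi_\lambda(z_T)/\rho(z_T)$. The weights move mass between modes
through the following replacement rule, which is the independence Metropolis
sampler \citep{mengersen1996}.

\begin{algorithm}[h]
\caption{Worst-case distribution sampler}\label{alg:sampler}
\begin{algorithmic}[1]
\STATE Draw $(z,W)$ from Algorithm~\ref{alg:flow}.
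\FOR{$J$ rounds}
\STATE Draw a fresh pair $(z',W')$. Replace $(z,W)$ by it with probability
$\min\{1,W'/W\}$.
\ENDFOR
\STATE \textbf{return} $z$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Relation to WRM]
The map $S$ is the inner step of the WRM algorithm of \citet{sinha2018}. It is
also a damped mean-shift step \citep{fukunaga1975}. Algorithm~\ref{alg:flow}
differs from WRM in its random start and its weight.
\end{remark}

\begin{remark}[High temperature]\label{rem:hot}
If $\kappa\le1$, no flow is needed. Take
$\rho\propto\sum_jw_j^{1/\lambda}\calN(b_j,\lambda I)$. For positive numbers
$e_j$, the ratio $(\sum_je_j)^{1/\lambda}/\sum_je_j^{1/\lambda}$ lies between
$1$ and $K^{1/\lambda-1}$. Since $1/\lambda\le2$, this gives
$\pi_\lambda\le K\rho$. Algorithm~\ref{alg:sampler} can then be run with this
proposal, with the ratio as the weight.
\end{remark}

\section{Analysis of the Gradient Flow}

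An LSI or a Polyak--\L ojasiewicz inequality bounds the dissipation of a flow
from below. We use a bound from above, which holds whatever the barriers are.
Define the slack
\[
\calE(z)=F^*-F(z)-\tfrac12|\nabla F(z)|^2 .
\]

\begin{lemma}[Curvature is controlled by slack]\label{lem:slack}
For every $z$, we have $\calE(z)\ge0$ and
$\Delta f(z)\le2\log K+2\calE(z)$.
\end{lemma}

The use of this lemma is easiest to see in continuous time. Let
$\dot z_t=\nabla F(z_t)$, let $\rho_t$ be the density of $z_t$, and let
$\lambda_t=\frac12e^{-2t}$. The continuity equation gives
$\frac{d}{dt}\log\rho_t(z_t)=d-\Delta f(z_t)$. Therefore
\[
\frac{d}{dt}\log\frac{u_{\lambda_t}(z_t)}{\rho_t(z_t)}
=\Delta f(z_t)-\frac{2\calE(z_t)}{\lambda_t}\le2\log K .
\]
The dimension cancels. Large curvature can thin out the particles, but only on
trajectories that the colder target discounts by at least as much. The estimate
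survives discretization at any step size.

\begin{proposition}[One cooling step]\label{prop:step}
Let $0<\lambda\le1/2$ and $\lambda'=(1-\alpha)^2\lambda$. Then for every $z$,
\[
u_{\lambda'}(S(z))\det\nabla S(z)\le K^{2\alpha/(1-\alpha)}\,u_\lambda(z).
\]
\end{proposition}

\begin{theorem}[Global domination]\label{thm:dom}
Let $\kappa>1$, $\lambda=1/(2\kappa)$ and $M=K^{5/2+\log\kappa}$. The density
$\rho$ produced by Algorithm~\ref{alg:flow} satisfies $u_\lambda\le M\rho$ on
$\R^d$. Consequently:
\begin{enumerate}
\item[(i)] With $J=\lceil M\log(1/\delta)\rceil$, the output of
Algorithm~\ref{alg:sampler} is within $\delta$ of $\pi_\lambda$ in total
variation.
\item[(ii)] For every $\theta$,
$\ 0\le\Phi_\epsilon(\theta)-\Phi_0(\theta)\le\lambda\log M$.
\item[(iii)] For every global maximizer $z^*$,
\[
\Prob\big(|\nabla f(z_T)-z^*|^2\le8\lambda\log K\big)\ge\frac1{2M}.
\]
\end{enumerate}
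\end{theorem}

\begin{remark}
When $2\kappa$ is an integer, expanding $e^{2\kappa F}$ writes $\pi_\lambda$ as
a mixture of $K^{2\kappa}$ Gaussians. Polynomial time for such a fixed $\kappa$
is therefore elementary. The content of Theorem~\ref{thm:dom} is that the
exponent drops from $2\kappa$ to $\log\kappa+O(1)$.
\end{remark}

\section{Optimization Complexity Analysis}

\subsection{Upper Bounds}

By Theorem~\ref{thm:dom}(iii), $K^{O(\log\log K)}$ trajectories produce a point
within distance $c/\sqrt{\log K}$ of a global maximizer, for any fixed $c>0$.
Near that point, $F$ is strongly concave in all but $O(\log K)$ directions. It
is also analytic on a complex ball whose radius is an absolute constant. We
eliminate the concave directions and maximize a polynomial in the remaining
ones. This proves the second part of the next theorem.

\begin{theorem}[Inner problem]\label{thm:inner}
For every $F$ of the form \eqref{eq:F}:
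\begin{enumerate}
\item[(i)] For $\eta\in(0,1]$, a point with $F(z)\ge F^*-\eta\log K$ can be
found in time $K^{\log(1/\eta)}\poly(\Sigma,\log(1/\eta))$.
\item[(ii)] For $\delta\in(0,1/2]$, a point with $F(z)\ge F^*-\delta$ can be
found in time $(\log(K/\delta))^{O(\log K)}\poly(\Sigma)$.
\end{enumerate}
\end{theorem}

We now insert these solvers into the outer loop of \citet{xu2025}.

\begin{theorem}[Complexity of training]\label{thm:train}
Let $\delta\in(0,1/2]$. A $\delta$-minimizer of $\Phi_\epsilon$ over $\Theta$
can be found in time $\poly(\Sigma/\delta)$ multiplied by
\begin{enumerate}
\item[(i)] $K^{\max\{0,\log\kappa\}}$, if $\epsilon>0$;
\item[(ii)] $(\log(K/\delta))^{O(\log K)}$, if $\epsilon=0$;
\item[(iii)] $K^{O(\log((\log K)/\delta))}$, for every $\epsilon\ge0$.
\end{enumerate}
For each fixed $\eta>0$, an $(\eta\log K)$-minimizer of $\Phi_0$ can be found
in time $\poly(\Sigma)$.
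\end{theorem}

The factor in (ii) is $K^{O(\log\log K)}$ for $\delta=1/K$. The factor in (iii)
is $K^{O(\log\log K)}$ for constant $\delta$.

\subsection{Lower Bounds}

We consider three tasks. \emph{Evaluation} with error $\delta$ asks for a
number within $\delta$ of $F^*$. \emph{Training} with error $\delta$ asks for a
$\delta$-minimizer. \emph{Sampling} asks for a point whose law is within $1/4$
of $\pi_\lambda$ in total variation.

\begin{theorem}[Lower bounds]\label{thm:lower}
In each statement below, $c>0$ depends only on the constants in the hypothesis.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:eth}, neither evaluation nor training for
$\Phi_0$ can be done with error $1/K$ in time $O(K^{c\log\log K})$.
\item[(ii)] Under Assumption~\ref{as:gap}, for every sufficiently small fixed
$\eta>0$, neither task can be done with error $\eta\log K$ in time
$O(K^{c\log\log(1/\eta)})$.
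\item[(iii)] Under Assumption~\ref{as:gap}, for every sufficiently large fixed
$\kappa=\tau/\epsilon$, neither sampling nor training for $\Phi_\epsilon$ with
error $1$ can be done in time $O(K^{c\log\log\kappa})$.
\end{enumerate}
The hard instances have $N=1$, $\tau=1$, $d=O(\log K)$ and $\Sigma=O(K^2)$. For
evaluation and sampling, all $w_j$ are equal. For training, $\Theta$ is a line
segment.
\end{theorem}

Part (i) matches Theorems~\ref{thm:inner}(ii) and~\ref{thm:train}(ii). Part
(ii) excludes error $o(\log K)$ in polynomial time, because
$\log\log(1/\eta)$ is unbounded. In terms of kernel density estimates, the
height of the mode can be approximated in polynomial time within a factor
$K^\eta$ for each fixed $\eta>0$. Under Gap-ETH it cannot be approximated
within $K^{o(1)}$, and in particular not within any constant.

The reduction stores $s$ Boolean variables in each of $k$ real coordinates. The
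fraction of satisfied clauses becomes a trigonometric polynomial with
frequencies of order $2^s$. A Gaussian mixture can carry such a polynomial at
amplitude $\exp(-O(4^s))$. A product grid of centers fine enough for these
frequencies would be as large as the search space $2^{sk}$, and would prove
nothing. However, $e^{O(k)}$ \emph{random} centers already reproduce the
mixture uniformly with error below $e^{-k}$. So $s$ can be of order $\log k$
while $\log K=O(k)$, and this gives the exponent $\log\log K$.

All proofs are in Appendix~\ref{app:proofs}.

\section{Other Works and Discussion}

Wasserstein-robust \emph{binary} logistic regression with a norm cost has a
tractable reformulation \citep{shafieezadeh2015}. For the quadratic cost and
general smooth losses, \citet{sinha2018} take $\tau$ small enough to make the
inner problem concave, while \citet{xu2025} and \citet{wang2025} assume an LSI.
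Some structure is needed, since sampling a general smooth density takes
exponentially many queries in the dimension \citep{he2025}. The lower bound of
\citet{he2025} hides a perturbation on a plateau behind an oracle. Our
reduction also perturbs a plateau, but the function is given explicitly.

For Gaussian kernel density estimates at constant accuracy, the candidate
centers of \citet{shenmaier2019} give time $d\,2^{O(\log^2K)}$, as
\citet{luo2023} observe. \citet{lee2021} and \citet{luo2023} obtain
quasi-polynomial algorithms by dimension reduction. The latter paper proves
NP-hardness for the box kernel and leaves the Gaussian kernel open.

Several of our tools are borrowed. Reweighting a deterministic flow by its
Jacobian comes from statistical physics \citep{jarzynski2002,rotskoff2019}.
Treating a few nonconcave directions separately appears in \citet{vavasis1992}
and \citet{koehler2022}, and our elimination step is a Lyapunov--Schmidt
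reduction. Grouping Boolean variables to obtain lower bounds of the form
$2^{\Omega(k\log k)}$ follows \citet{lokshtanov2018}.

The exponent is determined here only for the Wasserstein problem at
inverse-polynomial accuracy. For Sinkhorn DRO it lies between
$c\log\log\kappa$ and $\log\kappa+O(1)$, and a similar gap remains at error
$\eta\log K$. The upper bounds cover a linear classifier on fixed features, and
not perturbations of the input of a deep network. The lower bounds do not
settle training over an unconstrained parameter set. We have not optimized the
constants and make no claim about practical running times.

\appendix

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:slack}}

Let $q_j=e^{a_j+\ip{b_j}{z}-f(z)}$ and $m=\nabla f(z)=\sum_jq_jb_j$. Since
$\nabla F(z)=m-z$,
\[
F^*-\calE(z)=f(z)-\ip zm+\tfrac12|m|^2 .
\]
Convexity gives $f(m)\ge f(z)+\ip m{m-z}$. So the right side is at most
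$F(m)\le F^*$, and $\calE(z)\ge0$.

Next, $f(z)-\ip zm=\sum_jq_j(a_j-\log q_j)$ and
$\Delta f(z)=\sum_jq_j|b_j|^2-|m|^2$. Adding these and using \eqref{eq:basic},
\[
F^*-\calE(z)+\tfrac12\Delta f(z)
=\sum_jq_j\log w_j-\sum_jq_j\log q_j\le F^*+\log K .
\]
This is the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

With $m=\nabla f(z)$ we have $S(z)=(1-\alpha)z+\alpha m$. Since
$F+\frac12|\cdot|^2$ is convex,
\[
F(S(z))\le(1-\alpha)F(z)+\alpha F(m)+\tfrac12\alpha(1-\alpha)|m-z|^2 .
\]
Substitute $F(m)\le F^*$ and $\frac12|m-z|^2=F^*-F(z)-\calE(z)$. This gives
\[
F(S(z))-F^*\le(1-\alpha)^2(F(z)-F^*)-\alpha(1-\alpha)\calE(z).
\]
Since $\nabla^2f\succeq0$, we also have
\[
\Big(\frac{\lambda}{\lambda'}\Big)^{d/2}\det\nabla S(z)
=\det\Big(I+\frac\alpha{1-\alpha}\nabla^2f(z)\Big)
\le\exp\Big(\frac\alpha{1-\alpha}\Delta f(z)\Big).
\]
Combining the two bounds,
\[
\log\frac{u_{\lambda'}(S(z))\det\nabla S(z)}{u_\lambda(z)}
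\le\frac\alpha{1-\alpha}\Big(\Delta f(z)-\frac{\calE(z)}\lambda\Big).
\]
By Lemma~\ref{lem:slack} and $1/\lambda\ge2$, the last bracket is at most
$2\log K$. \qed

\subsection{Proof of Theorem~\ref{thm:dom}}

Let $s=\log\kappa/(2T)$, so that $s\le1/2$ and
$\alpha/(1-\alpha)=e^s-1\le s+s^2$. Then
\[
\frac{2T\alpha}{1-\alpha}\le\log\kappa+\frac{\log^2\kappa}{2T}\le\log\kappa+\frac12 .
\]
Apply Proposition~\ref{prop:step} at the temperatures
$\frac12(1-\alpha)^{2t}$ for $t<T$. The last step ends at temperature
$\lambda$. Using $u_{1/2}\le K^2\pi_{1/2}$, we obtain
\[
u_\lambda(z_T)\prod_{t<T}\det\nabla S(z_t)
\le K^{1/2+\log\kappa}u_{1/2}(z_0)\le M\pi_{1/2}(z_0).
\]
Since $\rho(z_T)\prod_{t<T}\det\nabla S(z_t)=\pi_{1/2}(z_0)$ and $S$ is onto,
$u_\lambda\le M\rho$ everywhere.

\medskip\noindent\textbf{Part (i).}
We have $\pi_\lambda\le u_\lambda\le M\rho$. One round of
Algorithm~\ref{alg:sampler} moves from $z$ to $z'$ with density
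\[
\min\Big\{\rho(z'),\ \pi_\lambda(z')\frac{\rho(z)}{\pi_\lambda(z)}\Big\}
\ge\frac{\pi_\lambda(z')}M ,
\]
and it is reversible for $\pi_\lambda$. Each round therefore multiplies the
total variation distance to $\pi_\lambda$ by at most $1-1/M$.

\medskip\noindent\textbf{Part (ii).}
This follows from $1\le\int u_\lambda\le M$, applied at each data point.

\medskip\noindent\textbf{Part (iii).}
Write $m=\nabla f(z)$. By \eqref{eq:basic} and the identity
$\nabla F(z)=(m-z^*)-(z-z^*)$,
\[
\calE(z)\le\tfrac12|z-z^*|^2-\tfrac12|\nabla F(z)|^2
=\ip{z-z^*}{m-z^*}-\tfrac12|m-z^*|^2 .
\]
Let $z\sim\calN(z^*,\lambda I)$. Gaussian integration by parts and
Lemma~\ref{lem:slack} give
\[
\E\,\calE(z)+\tfrac12\E|m-z^*|^2\le\lambda\,\E\Delta f(z)
\le2\lambda\log K+2\lambda\,\E\,\calE(z).
\]
Since $2\lambda\le1$, we get $\E|m-z^*|^2\le4\lambda\log K$. By Markov's
inequality, the event in (iii) has probability at least $1/2$ under
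$\calN(z^*,\lambda I)$. The density of that Gaussian is at most
$u_\lambda\le M\rho$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:inner}}

\textbf{Part (i).}
Take $\lambda=\eta/4$, so that $M=K^{5/2+\log(2/\eta)}$. Run
Algorithm~\ref{alg:flow} $\lceil4M\rceil$ times and return the best of the
points $\nabla f(z_T)$. By Theorem~\ref{thm:dom}(iii) and \eqref{eq:basic}, its
value is at least $F^*-4\lambda\log K$ with probability at least $1-e^{-2}$.

\medskip\noindent\textbf{Part (ii).}
We use the following theorem of \citet{renegar1992}. Consider $p$ polynomial
inequalities of degree at most $D'\ge2$ in $k$ real variables, with integer
coefficients of at most $L'$ bits. Their joint feasibility can be decided in
time $\poly(L')\,(pD')^{O(k)}$.

Fix a global maximizer $z^*$, and set
\[
C_0=36^3,\quad R_0=\frac1{40C_0},\quad R_1=\frac{R_0}{4C_0},\quad
k_0=\lceil16\log K\rceil,\quad r=\frac{R_1}{2\sqrt{k_0}} .
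\]

\emph{Step 1: localization.}
Apply Theorem~\ref{thm:dom}(iii) with $\lambda=r^2/(8\log K)$, so that
$\kappa=O(\log^2K)$. With probability at least $1-e^{-2}$, a list of
$\lceil4M\rceil\le(\log(K/\delta))^{O(\log K)}$ points contains some $\bar z$
with $|\bar z-z^*|\le r$. We run the remaining steps from every listed point,
within the time and precision that they need for $\bar z$, and return the best
output. It suffices to analyze the run from $\bar z$.

\emph{Step 2: analyticity.}
Let $q_j$ be the softmax weights at $z^*$. For $\zeta\in\C^d$ put
$L(\zeta)=\sum_jq_je^{(b_j-z^*)\cdot\zeta}$, where the dot is the bilinear
product. For real $\zeta$,
\begin{equation}\label{eq:L}
F(z^*+\zeta)-F^*=\log L(\zeta)-\tfrac12\zeta\cdot\zeta .
\end{equation}
Global optimality of $z^*$ therefore gives
$|L(\zeta)|\le L(\operatorname{Re}\zeta)\le e^{|\zeta|^2/2}$ for complex
$\zeta$. Since $L(0)=1$, the Schwarz lemma on complex lines yields
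$|L(\zeta)-1|\le3|\zeta|$ for $|\zeta|\le1$.

So \eqref{eq:L} extends $F$ holomorphically to $|\zeta|\le1/6$, and
$|F-F^*|\le1$ there. By Cauchy's estimate on polydiscs of radius $1/36$, the
second and third derivatives of $F$ have norm at most $C_0$, as multilinear
forms, on $|\zeta|\le1/12$.

\emph{Step 3: eliminating the concave directions.}
Since $\calE(z^*)=0$, Lemma~\ref{lem:slack} gives
$\operatorname{tr}\nabla^2f(z^*)\le2\log K$. So at most $k_0$ eigenvalues of
$\nabla^2f(z^*)$ exceed $1/8$. Moreover,
$\|\nabla^2f(\bar z)-\nabla^2f(z^*)\|\le C_0r\le1/320$. An approximate
eigendecomposition of $\nabla^2f(\bar z)$ thus gives a subspace $U$ of
dimension $k\le k_0$ with $\|P\nabla^2f(\bar z)P\|\le1/4$, where $P$ is the
orthogonal projection onto $U^\perp$.

Take $u$ and $v$ in the complexifications of $U$ and $U^\perp$, with
$|u|\le R_1$ and $|v|\le R_0$. The point $\bar z+u+v$ is within $2R_0<1/12$ of
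both $\bar z$ and $z^*$. Define
\[
\Psi_u(v)=v+P\nabla F(\bar z+u+v).
\]
Its derivative in $v$ is $P\nabla^2f(\bar z+u+v)P$, which has norm at most
$1/4+2C_0R_0\le1/2$. Since $\nabla F(z^*)=0$, we also have
$|\Psi_u(0)|\le C_0(r+R_1)\le R_0/2$.

Hence $\Psi_u$ is a contraction of the ball $|v|\le R_0$. Its fixed point
$v(u)$ is a uniform limit of iterates, so it is holomorphic in $u$ and real for
real $u$. Put
\[
\psi(u)=F(\bar z+u+v(u)),
\]
and use orthonormal coordinates on $U$. Then $\psi$ is holomorphic with
$|\psi-F^*|\le1$ on the polydisc of radius $2r$.

Write $z^*-\bar z=u^*+v^*$ with $u^*\in U$ and $v^*\in U^\perp$. The vector
$v^*$ is a fixed point of $\Psi_{u^*}$, so $v^*=v(u^*)$. Therefore
$\psi(u^*)=F^*$, and $u^*\in[-r,r]^k$. If $k=0$, the contraction already
converges to $z^*$, so assume $k\ge1$.

\emph{Step 4: polynomial approximation.}
The Taylor coefficients of $\psi$ satisfy $|c_\mu|\le(2r)^{-|\mu|}$ for every
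multi-index $\mu\ne0$. Interpolate $\psi$ by a polynomial of degree less than
$D$ in each variable, on the grid whose coordinates are $r$ times the $D$-th
roots of unity. Interpolation replaces the monomial $u^\mu$ by
$r^{|\mu|-|\mu'|}u^{\mu'}$, where $\mu'=\mu\bmod D$. So the error on $[-r,r]^k$
is at most
\[
2\sum_{\mu:\ \max_i\mu_i\ge D}2^{-|\mu|}\le2k\,2^{k-D}.
\]
This is at most $\delta/20$ for some $D=O(\log(K/\delta))$.

An error $e_0$ in the grid values changes the interpolant by at most $D^ke_0$
on the cube. So $O(\log(D^k/\delta))$ iterations of $\Psi_u$ at each of the
$D^k$ nodes suffice. At a complex point $z$, the difference $F(z)-F(\bar z)$ is
computed as a principal logarithm. This is the correct branch, because the
difference has modulus at most $2<\pi$. After taking real parts and rounding,
we have a rational polynomial $\widetilde\psi$ of total degree less than $kD$
with $|\widetilde\psi-\psi|\le\delta/10$ on the cube.

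\emph{Step 5: maximization.}
By bisection and Renegar's algorithm, find a level $t$ such that
$\max\widetilde\psi-\delta/10\le t\le\max\widetilde\psi$, where the maxima are
over the cube. Then bisect the coordinates to find a subcube of side at most
$r\delta/(10k)$ that meets $\{\widetilde\psi\ge t\}$.

Cauchy's estimate gives $|\partial_i\psi|\le1/r$ on the cube. So the center $u$
of the subcube satisfies $\psi(u)\ge F^*-4\delta/10$. Output a sufficiently
accurate approximation of $\bar z+u+v(u)$. Steps 3 to 5 cost
$(kD)^{O(k)}\poly(\Sigma)$ for each listed point, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:train}}

We use the standard bound for projected stochastic subgradient descent on a
convex function \citep{nemirovski2009}. If the stochastic subgradients have
second moment at most $G^2$, the average of $n$ iterates has expected
suboptimality $O(RG/\sqrt n)$. With $\delta'$-subgradients, the same proof adds
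$\delta'$ to this bound. For our loss,
\[
|\nabla_\theta\ell(\theta;y,c)|^2\le2(1+|y|^2),\qquad|\nabla f|\le2\sqrt\tau R .
\]

\textbf{Part (i).}
Choose a data point uniformly and draw $z\sim\pi_\lambda$. Then
$\nabla_\theta\ell(\theta;x+\sqrt\tau z,c)$ is an unbiased estimate of
$\nabla\Phi_\epsilon(\theta)$. Integration by parts gives
$\E|z|^2=\lambda d+\E\ip z{\nabla f(z)}$, and hence
$\E|z|^2\le2\lambda d+4\tau R^2$. Thus $G\le\poly(\Sigma)$.

With exact samples, $n=\poly(\Sigma/\delta)$ steps give a $\delta$-minimizer
with probability $0.9$, by Markov's inequality. Use
Theorem~\ref{thm:dom}(i), or Remark~\ref{rem:hot} if $\kappa\le1$, with total
variation error $1/(10n)$ per sample. The actual run can be coupled to agree
with the exact run with probability $0.9$.

\medskip\noindent\textbf{Part (ii) and the last claim.}
Suppose $F(z)\ge F^*-\delta/2$, and let $y=x+\sqrt\tau z$. The convex function
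$\theta'\mapsto\ell(\theta';y,c)-|z|^2/2$ lies below the corresponding term of
$N\Phi_0$, and is within $\delta/2$ of it at $\theta$. Averaging the gradients
of these functions over the data gives a $\delta/2$-subgradient of $\Phi_0$.

From $F(z)\ge F(0)-\delta/2$ we get $|z|^2/2\le2\sqrt\tau R|z|+\delta/2$, so
again $G\le\poly(\Sigma)$. Obtain the points $z$ from
Theorem~\ref{thm:inner}(ii), repeating each call $O(\log(2nN))$ times so that
all calls succeed with probability $0.9$. For $\delta=\eta\log K$, use
Theorem~\ref{thm:inner}(i) instead.

\medskip\noindent\textbf{Part (iii).}
Suppose that $\epsilon=0$, or that $\kappa>1$ and $\lambda\log M\le\delta/2$.
By Theorem~\ref{thm:dom}(ii), a $\delta/2$-minimizer of $\Phi_0$ suffices. Find
it as above, using Theorem~\ref{thm:inner}(i) with $\eta=\delta/(4\log K)$.

Otherwise, either $\kappa\le1$ or $\kappa/(5/2+\log\kappa)<(\log K)/\delta$. In
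both cases $\kappa=O(((\log K)/\delta)^2)$, and part (i) applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

All three parts rest on one reduction.

\begin{lemma}[Encoding a formula in a kernel density estimate]\label{lem:red}
Let a $D_0$-sparse formula with $n$ variables be given, together with
$\gamma\in(0,1]$ and an integer $1\le s\le\log_2n$. Put
\[
k=\lceil n/s\rceil,\qquad Q=2^s,\qquad H=e^{60Q^2},\qquad
\Gamma=\frac{\gamma^2k}{72D_0^2H^2}.
\]
Assume that $\Gamma\ge e^{-k}$ and that $k$ exceeds an absolute constant. In
randomized time $e^{O(k)}\poly(n)$, one can construct a threshold $c_*$ and
centers $b_1,\dots,b_K\in\R^k$, of norm at most $4\sqrt k$ and with $O(k)$-bit
coordinates. With probability at least $0.97$, we have $e^{7k}\le K\le e^{9k}$,
and $F(z)=\log\sum_je^{-|z-b_j|^2/2}$ has the following properties.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $F^*\ge c_*-\Gamma/8$.
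\item[(b)] If every assignment violates at least a $\gamma$ fraction of the
clauses, then $F^*\le c_*-7\Gamma/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a trigonometric relaxation.}
Split the variables into $k$ blocks of size $s$, padding the last block with
dummy variables. Identify the assignments of a block with $\{0,\dots,Q-1\}$.
Consider the Fej\'er kernel
\[
\varphi(x)=\Big|\frac1Q\sum_{j=0}^{Q-1}e^{2\pi ijx}\Big|^2 .
\]
It satisfies $\varphi\ge0$, $\varphi(0)=1$ and
$\sum_{u=0}^{Q-1}\varphi(x-u/Q)=1$. Its Fourier coefficients are nonnegative,
sum to $1$, and vanish at frequencies of modulus at least $Q$.

For $z\in\R^k$, give block $i$ the assignment $u$ with probability
$\varphi(z_i-u/Q)$, independently across blocks. Let $g_C(z)$ be the
probability that clause $C$ is satisfied, and let $g$ be the average of the
$g_C$. In case (a), $g=1$ at some point of $[0,1]^k$. In case (b),
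$g\le1-\gamma$ on all of $\R^k$.

\emph{Step 2: deconvolution.}
Each $g_C$ is a sum of at most $Q^3$ products of at most three translates of
$\varphi$, in distinct coordinates. So its Fourier coefficients have $\ell_1$
norm at most $Q^3$, and its frequencies $\xi\in\mathbb Z^k$ satisfy
$|\xi|^2\le3Q^2$.

Multiply the coefficient at each $\xi$ by $e^{2\pi^2|\xi|^2}$. This gives a
real function $h_C$ of the same coordinates. For $Z\sim\calN(0,I_k)$,
\[
\E h_C(z+Z)=g_C(z),\qquad|h_C|\le Q^3e^{6\pi^2Q^2}\le H .
\]
Let $h$ be the average of the $h_C$. There are at least $n/3$ clauses, and a
block meets at most $D_0s$ of them. Changing one coordinate therefore changes
$h$ by at most $6HD_0s/n\le12HD_0/k$.

We use the bounded differences inequality \citep{mcdiarmid1989}. If a function
$X$ of independent variables changes by at most $c_i$ when the $i$-th variable
changes, then $\log\E e^{t(X-\E X)}\le t^2\sum_ic_i^2/8$. Take
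\[
t=\frac{\gamma k}{36D_0^2H^2},
\]
so that $\Gamma=t\gamma/2$ and $tH\le k/100$. Together with Jensen's
inequality, this gives
\begin{equation}\label{eq:sandwich}
tg(z)\le\log\E e^{th(z+Z)}\le tg(z)+\frac{18D_0^2H^2t^2}{k}=tg(z)+\Gamma .
\end{equation}

\emph{Step 3: truncation.}
Let $\mathcal B$ be the ball of radius $4\sqrt k$ about the origin, and put
\[
p(z)=\E\big[e^{th(z+Z)}\mathbf 1_{\mathcal B}(z+Z)\big].
\]
For $z\in[0,1]^k$, Gaussian concentration gives
$\Prob(z+Z\notin\mathcal B)\le\Prob(|Z|>3\sqrt k)\le e^{-2k}$. By
\eqref{eq:sandwich}, $\sup p\ge e^t-e^{-1.99k}$ in case (a). In case (b),
$\sup p\le e^{t(1-\gamma)+\Gamma}=e^{t-\Gamma}$.

\emph{Step 4: random centers.}
Draw $K_0=\lceil e^{8k}\rceil$ independent uniform points of $\mathcal B$. Keep
each point $b$ independently with probability $e^{th(b)-tH}$, and let
$b_1,\dots,b_K$ be the points kept. Each point is kept with probability at
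least $e^{-k/50}$. By Chebyshev's inequality, $e^{7k}\le K\le e^{9k}$ with
probability at least $0.99$. Define
\[
A=e^{tH}(2\pi)^{-k/2}\operatorname{vol}(\mathcal B),\qquad
\widehat p(z)=\frac A{K_0}\sum_{j\le K}e^{-|z-b_j|^2/2}.
\]
Then $\E\widehat p(z)=p(z)$. Since
$\operatorname{vol}(\mathcal B)\le(32\pi e)^{k/2}$, we have $A\le e^{2k}$.

The Gaussian kernel is positive definite, so $e^{-|z-b|^2/2}=\ip{e_z}{e_b}$ for
unit vectors $e_z,e_b$ in a Hilbert space. Hence $\widehat p(z)=\ip{e_z}{V}$,
where $V$ is an average of $K_0$ independent vectors of norm at most $A$. It
follows that
\[
\E\sup_{z\in\R^k}|\widehat p(z)-p(z)|^2\le\E\|V-\E V\|^2
\le\frac{A^2}{K_0}\le e^{-4k}.
\]
So $\sup|\widehat p-p|\le10e^{-2k}$ with probability at least $0.99$.

Round the centers toward zero, moving each by at most $e^{-5k}$. This changes
$\widehat p$ by at most $e^{-3k}$. The random choices can be simulated in
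finite precision with failure probability at most $0.01$. For large $k$, we
conclude that
\[
\sup\widehat p\ge e^t-e^{-3k/2}\ \text{ in case (a)},\qquad
\sup\widehat p\le e^{t-\Gamma}+e^{-3k/2}\ \text{ in case (b)}.
\]
Since $t\ge\Gamma\ge e^{-k}$, the error terms change the logarithms by at most
$2e^{-3k/2}\le\Gamma/16$. Finally, $F^*=\log\sup\widehat p+\log(K_0/A)$. Any
rational $c_*$ within $\Gamma/16$ of $t+\log(K_0/A)$ has the required
properties.
\end{proof}

Evaluation with error $\Gamma/4$ therefore distinguishes case (a) from case
(b). The overall success probability exceeds $1/2$ by a constant, so it can be
amplified by repetition.

\medskip\noindent\textbf{From evaluation to training.}
Take $\tau=1$, one data point $x=0$, and $K+2$ classes. Let $v$ be a rational
vector with $20\sqrt k\le|v|\le21\sqrt k$. The true class has weight and bias
zero. For a scalar $\vartheta\in[-9k,0]$, set
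\[
B_j=b_j+v,\quad\beta_j=\vartheta-\tfrac12|B_j|^2\quad(j\le K),\qquad
B_{K+1}=-v,\quad\beta_{K+1}=-\vartheta-\tfrac12|v|^2 .
\]
These parameters form a line segment $\Theta$.

The mixture \eqref{eq:F} now has three clusters of centers, at mutual distance
at least $16\sqrt k$. Taken alone, they have maximal heights $1$,
$e^{F^*+\vartheta}$ and $e^{-\vartheta}\ge1$. Every point is at distance at
least $8\sqrt k$ from two of the clusters, and those two contribute at most
$3e^{9k}e^{-32k}\le e^{-20k}$ there. Hence
\[
0\le\Phi_0(\vartheta)-\max\{F^*+\vartheta,-\vartheta\}\le e^{-20k}.
\]
The maximum equals $F^*/2+|\vartheta+F^*/2|$, and $0\le F^*\le\log K\le9k$. So
any $\Gamma/10$-minimizer $\vartheta$ satisfies
\[
|{-2\vartheta}-F^*|\le\Gamma/5+2e^{-20k}\le\Gamma/4 .
\]
Training with error $\Gamma/10$ thus also distinguishes the two cases. All of
these instances have dimension $k\le\log K$ and size $K\poly(k)$.

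\medskip\noindent\textbf{Part (i).}
There are at most $D_0n$ clauses, so every unsatisfiable formula falls under
case (b) with $\gamma=1/(D_0n)$. Take $s=\lfloor\frac14\log_2n\rfloor$. Then
$k=\Theta(n/\log n)$ and $H^2\le e^{120\sqrt n}$. For large $n$, we have
$\Gamma\ge e^{-k}$ and $1/K\le e^{-7k}\le\Gamma/10$.

The reduction takes time $2^{o(n)}$. An algorithm with running time
$O(K^{c\log\log K})$ takes time $e^{O(ck\log k)}=e^{O(cn)}$ on its output. For
small $c$, this contradicts Assumption~\ref{as:eth}.

\medskip\noindent\textbf{Part (ii).}
Let $\gamma$ be as in Assumption~\ref{as:gap}, and let $s$ be the largest
integer with
\[
10^4D_0^2\,e^{120\cdot4^s}\,\eta\le\gamma^2 .
\]
For small $\eta$, this constant satisfies $s\ge\frac12\log\log(1/\eta)$. The
gap $\Gamma$ is a constant multiple of $k$, so Lemma~\ref{lem:red} applies for
large $n$. Moreover,
\[
\eta\log(K+2)\le10\eta k\le\Gamma/10 .
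\]
The reduction takes time $e^{O(n/s)}\poly(n)$. An algorithm with running time
$O(K^{c\log\log(1/\eta)})$ takes time $e^{O(cks)}=e^{O(cn)}$. For small $c$ and
$\eta$, both are $O(2^{c_0n})$, which contradicts Assumption~\ref{as:gap}.

\medskip\noindent\textbf{Part (iii).}
Put $\eta=\kappa^{-1/2}$. For large $\kappa$, we have
$\log\log(1/\eta)\ge\frac12\log\log\kappa$, and Theorem~\ref{thm:dom}(ii) gives
$0\le\Phi_\epsilon-\Phi_0\le\frac\eta2\log K$. For large $K$, a $1$-minimizer
of $\Phi_\epsilon$ is then an $(\eta\log K)$-minimizer of $\Phi_0$. The claim
on training follows from part (ii).

For sampling, take the function $F$ of Lemma~\ref{lem:red}. By
\eqref{eq:basic},
\[
\int e^{F-F^*}\le K(2\pi)^{k/2},\qquad
\int e^{(F-F^*)/\lambda}\ge(2\pi\lambda)^{k/2}.
\]
On the set $\{F\le F^*-\sigma\}$ we have
$e^{(F-F^*)/\lambda}\le e^{-\sigma(1/\lambda-1)}e^{F-F^*}$. Take
$\sigma=\eta\log K$, and use $k\le\log K$ and $1/\lambda-1\ge\kappa$. For large
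$\kappa$,
\[
\pi_\lambda\big(F\le F^*-\eta\log K\big)
\le K^{1+\frac12\log(2\kappa)-\sqrt\kappa}\le\frac1K .
\]
So the value of $F$ at one approximate sample is within $\eta\log K$ of $F^*$
with probability at least $3/4-1/K$. This solves evaluation, and the claim
follows from part (ii). \qed

\end{document}
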